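# Unit Selection with Fewer Customers than Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Pearl showed that a covariate can narrow the bounds on the benefit function enough to reverse a decision, even when the offer cannot be targeted by that covariate. Their bounds treat the distributions in every stratum as known. This paper asks how many subjects are needed to reach the decision that the exact bounds would dictate, when the covariate has $k$ values. If the covariate distribution is known, the answer is a staircase. Studies of size $\Theta(k^{1-1/m})$ are necessary and sufficient when the normalized decision margin lies between $E_m$ and $E_{m-1}$. We determine all the thresholds: they begin $1,1/3,1/9$ and satisfy $E_m\sim\pi/(4m^2)$. We also find the optimal trade-off between experimental and observational subjects, for known and for unknown covariate distributions. With enough observational data, the experiment need not grow with $k$ at all, whereas following the midpoint of the bounds requires an experiment of size almost $k$.

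## 1 Introduction

Many offers in marketing, medicine, and public policy must go to a whole population or to nobody. Their value depends on how individuals would respond both with and without the offer, so data usually determine only an interval for it.

Li and Pearl (2019) called this value the benefit function and bounded it, building on Tian and Pearl (2000). Li and Pearl (2022) narrowed the bounds with covariates and mediators, as Kuroki and Cai (2011) and Mueller, Li, and Pearl (2021) had done for probabilities of causation. Statistical work since then has concerned the endpoints of such intervals. Li, Mao, and Pearl (2022) and Cheng et al. (2026) gave sample sizes for a fixed number of cells. Kallus (2022), Ji, Lei, and Spector (2023), and Ge and Díaz (2026) developed inference with learned regressions, and Deja (2026) compressed many strata into a few. The closest result for a growing number of strata is that of Zeng et al. (2024), who found the minimax rate for the average treatment effect up to logarithms.

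Consider a variation on the carwash scenario of Li and Pearl (2022). The manager must decide whether to offer a discount to an entire customer base. Instead of one binary attribute, twenty are recorded, which gives about a million strata. Most strata contain no experimental subject. The manager does not need the bounds themselves, however. It is enough to make the offer when the whole interval is profitable and to withhold it when the whole interval is unprofitable. How many customers must be studied to do that?

To our knowledge this question has not been asked. We answer it with upper and lower bounds that match up to constant factors, and we show that it is substantially easier than locating the interval. The reason is that the estimator may aim at any point of the interval.

The proofs use the duality between polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny 1999). The collision argument in the lower bounds follows Raskhodnikova et al. (2009). The Chebyshev correction and the reweighting step in Theorem 3 are adapted from Wu and Yang (2019). That a gap between hypotheses can make testing cheaper than estimation is familiar from tolerant testing (Canonne et al. 2022).

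## 2 Preliminaries

We fix a population $c$ and omit it from the notation. The treatment $X$ takes values $x,x'$, and the outcome $Y$ takes values $y=1$, $y'=-1$. Write $S=Y_x$ and $T=Y_{x'}$. Compliers, always-takers, never-takers, and defiers have $(S,T)=(1,-1),(1,1),(-1,-1),(-1,1)$ and payoffs $\beta,\gamma,\theta,\delta$. The benefit function is the mean payoff,

$$f=W+\sigma P(y_x,y'_{x'})=b_0+b_1\mathbb E S+b_2\mathbb E T-\frac{\sigma}{4}\mathbb E[ST].\tag{1}$$

Here

$$\sigma=\beta-\gamma-\theta+\delta,\qquad W=(\gamma-\delta)P(y_x)+\delta P(y_{x'})+\theta P(y'_{x'}),$$

$$4b_0=\beta+\gamma+\theta+\delta,\qquad 4b_1=\beta+\gamma-\theta-\delta,\qquad 4b_2=-\beta+\gamma-\theta+\delta.$$

We assume $\sigma\ne0$, since otherwise two experimental means determine $f$.

Let $Z$ be a non-descendant of $X$ with $k$ values, called strata. A *model* is any joint distribution of $(Z,X,S,T)$, so hidden confounding is allowed. Theorem 1 of Li and Pearl (2022) states that $f$ lies in the interval $I=W+\sigma[L,U]$, where

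$$L=\sum_zP(z)\max\left\{\begin{array}{c}0,\\ P(y_x|z)-P(y_{x'}|z),\\ P(y|z)-P(y_{x'}|z),\\ P(y_x|z)-P(y|z)\end{array}\right\},$$

$$U=\sum_zP(z)\min\left\{\begin{array}{c}P(y_x|z),\\ P(y'_{x'}|z),\\ P(x,y|z)+P(x',y'|z),\\ P(y_x|z)-P(y_{x'}|z)+P(x',y|z)+P(x,y'|z)\end{array}\right\}.$$

The data are three independent i.i.d. samples: $n_o$ observational records $(Z,X,Y)$, $n_e$ records $(Z,S)$ from arm $x$ of an experiment, and $n_e$ records $(Z,T)$ from arm $x'$. Throughout, $1\le n_e\le n_o$.

**Definition.** The sizes $(n_e,n_o)$ are *adequate at margin $\varepsilon$* if, for every break-even level $\tau\in\mathbb R$, some possibly randomized rule has the following property. In every model with $\operatorname{dist}(\tau,I)>|\sigma|\varepsilon/4$, the rule reports with probability at least $2/3$ whether $I$ lies above or below $\tau$.

The unit $|\sigma|/4$ is the size of the coefficient of $\mathbb E[ST]$ in (1). The probability $2/3$ can be raised by repetition and majority vote.

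## 3 Sample Sizes with Causal Diagrams

We treat covariates first and mediators second. All proofs are in the appendix.

### 3.1 Causal Diagram with Non-descendant Covariates

Our rules estimate the reference value

$$f^*=W+\sigma\sum_zP(z)\Big[P(y|x,z)P(y'_{x'}|z)+P(y_x|z)P(y'|x',z)-P(y|x,z)P(y'|x',z)\Big].\tag{2}$$

This is the benefit that would result if $S$ and $T$ were independent given $(Z,X)$. Conditional independence of potential outcomes has been used as an identifying assumption (Shen et al. 2013). We do not assume it. We use only that $f^*\in I$ and that $f^*$ is affine in the experimental probabilities.

#### Known Covariate Distribution

A company often knows $P(z)$ from its customer list. For $m\ge1$, define

$$E_m=\min_{\deg h\le m-2}\ \max_{0\le p\le1}\Big(\big|p-p^2h(p)\big|+\big|q-q^2h(q)\big|\Big),\qquad q=1-p,\tag{3}$$

where $h$ is a real polynomial, and $h=0$ when $m=1$.

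**Theorem 1.** *Let $m\ge2$ and $E_m<\varepsilon<E_{m-1}$. Suppose $P(z)$ is known, and put*

$$\Lambda=n_e\min\{1,\ n_o/k\}^{m-1}.$$

*There are constants $c_1,c_2>0$, depending only on $\varepsilon$ and the payoffs, such that:*

*(a) if $\Lambda\ge c_1$, the sizes are adequate at margin $\varepsilon$, whatever $P(z)$ is;*

*(b) if $\Lambda\le c_2$ and $Z$ is uniform, they are not.*

*In particular, when $n_e=n_o$, the worst-case sample size is $\Theta(k^{1-1/m})$.*

For uniform $Z$, the condition says that a sufficiently large constant number of experimental subjects should each share a stratum with $m-1$ observational subjects. Part (b) holds even among models in which $I$ is a single point.

**Theorem 2.** *Let $D_j(\alpha)=j\sin\alpha\cot(\alpha/j)$, extended continuously to $[0,\pi]$. Then $E_1=1$ and, for $m\ge2$,*

$$\frac1{E_m}=\max_{0\le\alpha\le\pi}\big[D_m(\alpha)+D_{m-1}(\pi-\alpha)\big].$$

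*The sequence is strictly decreasing, $E_2=1/3$, $E_3=1/9$, and $m^2E_m\to\pi/4$.*

Thus every exponent $1/2,\,2/3,\,3/4,\dots$ occurs on an interval of margins. As $\varepsilon\to0$, the exponent is $1-(2+o(1))\sqrt{\varepsilon/\pi}$.

#### Unknown Covariate Distribution

**Theorem 3.** *Suppose $P(z)$ is unknown and $0<\varepsilon\le1/8$. There are constants $c_1,c_2>0$, depending only on the payoffs, such that:*

*(a) the sizes are adequate at margin $\varepsilon$ if*
$$n_e\ge c_1\varepsilon^{-2}\quad\text{and}\quad n_o\ge\frac{c_1k}{\varepsilon\log(\varepsilon^2n_e)};$$

*(b) they are not adequate if*
$$n_e\ge\varepsilon^{-3}\quad\text{and}\quad n_o\le\frac{c_2k}{\varepsilon\log n_e}.$$

For $n_e\ge\varepsilon^{-3}$, the two logarithms differ by at most a factor of three. The threshold for $n_o$ is therefore of order $k/(\varepsilon\log n_e)$. Part (a) also shows that $O(\varepsilon^{-2})$ experimental subjects suffice for every $k$, given $O(k/\varepsilon+\varepsilon^{-2})$ observational records. No overlap or smoothness condition is needed.

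#### Comparison with the Midpoint

Li and Pearl (2022) decide by the midpoint of $I$. The midpoint and $f^*$ give the same decision whenever $\tau\notin I$, but their statistical costs are very different. The following comparison is a direct adaptation of known lower bounds for $L_1$ functionals (Lepski, Nemirovski, and Spokoiny 1999; Jiao, Han, and Weissman 2018).

**Proposition 4.** *Replace $I$ by its midpoint in the definition of adequacy. There is an absolute constant $c_3$ such that, for fixed $\varepsilon\le1/c_3$ and all large $k$, adequacy requires $n_e\ge\frac12k^{1-c_3\varepsilon}$. This holds even if $Z$ is uniform and the observational distribution is known exactly.*

### 3.2 Causal Diagram with Mediators

Now let $X\to Z\to Y$, with no hidden confounders. The mediator is *partial* if the diagram also contains $X\to Y$, and *pure* otherwise. Let $I$ be any interval containing all values of $f$ compatible with the diagram and the distributions. This covers Theorems 2 and 3 of Li and Pearl (2022) and every sharpening of them. Here an elementary argument removes the dependence on $k$.

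**Proposition 5.** *For a partial mediator, $I$ contains $W+\sigma P(y_x)P(y'_{x'})$. For a pure mediator, $I$ contains*

$$W+\sigma\sum_{z\ne z'}P(z_x,y_x)\,P(z'_{x'},y'_{x'}).$$

*In both cases $O(\varepsilon^{-2})$ experimental subjects are adequate at margin $\varepsilon\le1$, without observational data and for every $k$.*

For a partial mediator, the rule does not even use the measurements of $Z$.

## 4 Examples

### 4.1 Company Selection

For the carwash data of Li and Pearl (2022), the payoffs are $(100,-60,0,-140)$ and $I=[-0.168,-0.077]$. Formula (2) gives $f^*\approx-0.111$, which reproduces their decision to withhold the discount.

Now let the customer list have $k$ strata of known sizes, and let $n_e=n_o$. One unit of margin is five dollars, and Theorems 1 and 2 give the following sizes.

| Margin $\varepsilon$ | Margin in dollars (rounded) | Sample size |
|---|---|---|
| $1/3<\varepsilon<1$ | 1.67 to 5.00 | $\Theta(k^{1/2})$ |
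| $1/9<\varepsilon<1/3$ | 0.56 to 1.67 | $\Theta(k^{2/3})$ |
| $E_4<\varepsilon<1/9$ | 0.30 to 0.56 | $\Theta(k^{3/4})$ |

Two companies explain the step at 1.67 dollars. In the first, each stratum is *split* with probability $2/3$ and *unanimous* otherwise.

- In a split stratum, half the members choose the discount. Each half consists wholly of always-takers or wholly of never-takers.
- In a unanimous stratum, all members make the same choice. They are all compliers or all defiers.

Independent fair coins settle these alternatives. The second company exchanges the roles of the two pairs of response types. The benefits of the companies differ by about $2\times1.67$ dollars, and the exact bounds identify both. Yet one or two subjects from a stratum have the same distribution in both companies. Three are needed, and triples first appear at sample sizes of order $k^{2/3}$.

### 4.2 Effective Patients of a Drug

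In the drug example of Li and Pearl (2022), measuring blood pressure narrows $[-0.3320,0.3333]$ to $[-0.3320,-0.0054]$ and reverses the midpoint decision. Proposition 5 gives the value $-0.110$ from the two recovery rates alone. Blood pressure was needed to prove that the benefit is negative, but no partial mediator could have proved it positive.

## 5 Discussion

An adequate rule agrees with the bounds whenever they settle the decision by the stated margin. It does not certify that they do. It also gives no recommendation for individual strata, most of which it may never see. The setting therefore relies on the requirement, emphasized by Li and Pearl, that the offer goes to the whole population.

The staircase comes from hidden confounding. If $Z$ satisfies the back-door criterion, the bracket in (2) is a product of two experimental means. With $P(z)$ known, inequality (7) below then gives $O(\sqrt k)$ at every fixed margin. Overlap alone does not remove the staircase. If $P(x|z)$ is restricted to $[\kappa,1-\kappa]$ with $\kappa<1/2$, the proof of Theorem 1 applies with the same restriction in (3). All thresholds stay positive, because $1/p$ is not a polynomial.

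The thresholds $E_m$ refer to the worst break-even level, which is $\tau=b_0$. We do not determine the sample size at $\varepsilon=E_m$ exactly, or when $n_e>n_o$. Theorem 3(b) does not cover $n_e<\varepsilon^{-3}$. The multiplicative constants are not optimized.

## 6 Conclusion

We determined how much data is needed to act in agreement with covariate bounds on the benefit function. With a known covariate distribution, the exponent in the number of strata jumps at explicit margins. With an unknown one, the observational study must have size of order $k/(\varepsilon\log n_e)$. In both cases the cost of having many strata can be borne entirely by observational data, which is impossible for the midpoint rule.

## Appendix

### A.1 Proof of Theorems

Within stratum $z$, write $w=P(z)$, $p=P(x|z)$, and $q=1-p$. Let $s_1,t_1$ be the means of $S,T$ given $(z,x)$, and let $s_0,t_0$ be their means given $(z,x')$. Means on null events are set to zero. The experimental means are $s=ps_1+qs_0$ and $t=pt_1+qt_0$. Define

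$$\Gamma=\sum_zw\,(ps_1t_1+qs_0t_0)=\sum_zw\,(s_1t+t_0s-s_1t_0).\tag{4}$$

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. We use these standard facts (Rivlin 1990):

- $|\mathcal T_m'|\le m^2$ on $[-1,1]$.
- $\mathcal T_m^{(i)}(1)=\prod_{l=0}^{i-1}\frac{m^2-l^2}{2l+1}$, which lies in $[0,m^{2i}/i!]$.
- If $\deg F\le m$ and $|F|\le1$ on $[-1,1]$, then $|F(v)|\le|\mathcal T_m(v)|\le|2v|^m$ for real $|v|\ge1$.

We also use the fact that if a test is correct with probability at least $r$ under each of two laws, then their total variation distance is at least $2r-1$.

**Lemma 6.** *We have $f^*=b_0+b_1\mathbb ES+b_2\mathbb ET-\sigma\Gamma/4\in I$. If $(S,T)$ is a function of $(Z,X)$, then $I=\{f\}$.*

*Proof.* The bounds are Fréchet bounds stratified by $(Z,X)$; compare Dawid and Senn (2023). To check this, fix $z$ and put

$$A_1=P(y_x,x|z),\quad B_1=P(y_{x'},x|z),\quad A_0=P(y_x,x'|z),\quad B_0=P(y_{x'},x'|z).$$

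By consistency, $P(x,y|z)=A_1$ and $P(x',y|z)=B_0$. The maximum in $L$ is therefore $(A_1-B_1)^++(A_0-B_0)^+$. The minimum in $U$ is $\min(A_1,p-B_1)+\min(A_0,q-B_0)$. These coincide when $(S,T)$ is constant in each cell of $(Z,X)$.

Making $S$ and $T$ independent within each cell, with the same marginals, preserves the observable distributions and hence $I$. The new model has $\mathbb E[ST]=\Gamma$. Identity (4), applied to the indicators of $y_x$ and $y'_{x'}$, shows that its benefit is (2). ∎

Given an estimator $\hat\Gamma$ and the arm averages $\bar S,\bar T$, our rule compares

$$\hat f=b_0+b_1\bar S+b_2\bar T-\sigma\hat\Gamma/4\tag{5}$$

with $\tau$. By Lemma 6, the sizes are adequate if, in every model, $|\hat f-f^*|\le|\sigma|\varepsilon/4$ with probability at least $2/3$.

**Lemma 7 (duality).** *Let $\mathcal V$ be a finite-dimensional space of continuous functions on a compact metric space, and let a continuous $\Phi$ have uniform distance $E>0$ from $\mathcal V$. Some signed measure of total variation one annihilates $\mathcal V$ and integrates $\Phi$ to $E$. If $\Phi$ and all members of $\mathcal V$ are odd under a continuous involution, a probability measure does the same.*

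*Proof.* The first claim follows from the Hahn–Banach and Riesz theorems. For the second, add the positive part of the measure to the image of its negative part under the involution. ∎

Let $d\ge1$, and let $\nu$ be a law of $(p,\xi_1,\xi_0)\in[0,1]\times\{\pm1\}^2$ such that

$$\mathbb E_\nu[\xi_1p^j]=\mathbb E_\nu[\xi_0q^j]=0\qquad(2\le j\le d).\tag{6}$$

For $\omega=\pm1$, define a random model $M_\omega$ with $Z$ uniform on $k$ strata. Independently for each stratum, draw $(p,\xi_1,\xi_0)\sim\nu$ and two independent fair signs $u_1,u_0$. Set $P(x|z)=p$ and

$$(S,T)=(u_1,\ \omega\xi_1u_1)\ \text{ if }X=x,\qquad (S,T)=(\omega\xi_0u_0,\ u_0)\ \text{ if }X=x'.$$

**Lemma 8.** *The laws of the data under $M_1$ and $M_{-1}$, averaged over the random model, have total variation distance at most*

$$2n_e\,(3n_o/k)^d/d!.$$

*This holds even if each experimental subject also reports the choice $X$ that they would have made.*

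*Proof.* The stratum labels of the subjects have the same law for both values of $\omega$. Condition on them. The data from different strata are then independent.

A stratum without experimental subjects reveals only choices and the signs $u_1,u_0$. Its law does not depend on $\omega$.

Next consider a stratum with $j\le d$ subjects. Fix a possible list of their choices and outcomes, in which $i$ subjects choose $x$. Given $(p,\xi_1,\xi_0)$, the list has probability

$$p^iq^{j-i}(a_1+a_1'\omega\xi_1)(a_0+a_0'\omega\xi_0),$$

with coefficients that do not depend on $p,\xi_1,\xi_0,\omega$. This holds because $u_1,u_0$ are independent and every function of a sign is affine. A single outcome is a fair sign, so $a_1'=0$ if $i\le1$, and $a_0'=0$ if $j-i\le1$.

The part that depends on $\omega$ is $\omega p^iq^{j-i}(a_1'a_0\xi_1+a_1a_0'\xi_0)$. For $i\ge2$, the polynomial $p^iq^{j-i}$ lies in the span of $p^2,\dots,p^d$, so the first term has mean zero by (6). The second term is symmetric.

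The conditional laws therefore agree unless some experimental subject shares a stratum with at least $d$ other subjects. There are at most $3n_o$ subjects, so this event has probability at most $2n_e\binom{3n_o}{d}k^{-d}$. ∎

#### Proof of Theorem 1

**(a)** Let $h$ attain (3). The quantities $A=ps_1$ and $B=qt_0$ are the observational means of $Y\mathbf 1\{X=x\}$ and $Y\mathbf 1\{X=x'\}$ given $z$. Put

$$g=A\,h(p)(t-B)+B\,h(q)(s-A)=p^2h(p)s_1t_1+q^2h(q)s_0t_0.$$

Then $|g-ps_1t_1-qs_0t_0|\le E_m$. Let $\eta=(\varepsilon-E_m)/2$ and $H=\{z:w_z\ge\eta/k\}$. The strata outside $H$ have total mass at most $\eta$, so

$$\Big|\sum_{z\in H}w_zg_z-\Gamma\Big|\le E_m+\eta=\varepsilon-\eta.$$

The function $g$ is a fixed linear combination of the monomials $Ap^lt$, $Bp^ls$, and $ABp^l$ with $l\le m-2$. Each is a product $\prod_i\mu_i(z)$ of at most $m$ factors, at most one of them experimental. Each factor is the conditional mean of a function $\phi_i$ of one record, with $|\phi_i|\le1$.

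Take $c_1\ge m$, and split the observational sample into $m$ blocks of size at least $n_o/(2m)$. For a given monomial, assign a different block or arm, of size $n_i$, to each factor. Define

$$\hat\mu_i(z)=\frac1{n_iw_z}\sum_{\text{records}}\phi_i\,\mathbf 1\{Z=z\},\qquad V=\sum_{z\in H}w_z\prod_i\hat\mu_i(z).$$

By independence, $V$ is unbiased for $\sum_{z\in H}w_z\prod_i\mu_i(z)$. Moreover,

$$\mathbb E[\hat\mu_i(z)\hat\mu_i(z')]=\Big(1-\frac1{n_i}\Big)\mu_i(z)\mu_i(z')+\mathbf 1\{z=z'\}\frac{\mathbb E[\phi_i^2|z]}{n_iw_z}.$$

Expand $\mathbb EV^2$. Choosing the first summand for every $i$ contributes at most $(\mathbb EV)^2$. Index the other terms by the nonempty set $J$ of factors for which the second summand is chosen. This gives

$$\operatorname{Var}V\le\sum_{J\ne\emptyset}\ \sum_{z\in H}\frac{w_z^{2-|J|}}{\prod_{i\in J}n_i}\le\sum_{J\ne\emptyset}\frac{(k/\eta)^{|J|-1}}{\prod_{i\in J}n_i}.\tag{7}$$

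Since at most one factor is experimental and $n_e\le n_o$, each term on the right is at most

$$(2m/\eta)^m\,\frac{(k/n_o)^{|J|-1}}{n_e}\le\frac{(2m/\eta)^m}{\Lambda}.$$

Combining the monomials gives an estimator $\hat\Gamma$ with bias at most $\varepsilon-\eta$ and variance $O(1/\Lambda)$. The arm averages have variance at most $1/n_e\le1/\Lambda$. Chebyshev's inequality applied to (5) proves (a) for large $c_1$.

**(b)** Let $d=m-1$. Apply Lemma 7 to $\Phi=\xi_1p+\xi_0q$ and the span of the functions in (6), with the involution that flips both signs. The distance is

$$\min_{h_1,h_0}\max_p\big(|p-p^2h_1(p)|+|q-q^2h_0(q)|\big),$$

where the degrees are at most $d-2$. The objective is convex and is unchanged when $h_1,h_0$ are exchanged. Averaging the two polynomials shows that the distance is $E_d$. We obtain a law $\nu$ satisfying (6) with $\mathbb E_\nu\Phi=E_d>\varepsilon$.

In $M_\omega$ we have $I=\{f\}$ by Lemma 6. The benefit $f$ is an average of $k$ bounded i.i.d. terms with mean $b_0-\omega\sigma E_d/4$. Since $\Lambda\ge k^{-d}$, a small $c_2$ forces $k$ to be large. Then, with probability at least $0.99$, $f$ is more than $|\sigma|\varepsilon/4$ from $\tau=b_0$, on the side given by the sign of $-\omega\sigma$.

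An adequate rule would thus recover $\omega$ with probability at least $0.66$, which requires total variation at least $0.32$. But $\Lambda\le c_2<1$ implies $n_o<k$, and Lemma 8 bounds the distance by $2\cdot3^d\Lambda/d!\le9c_2$. This is a contradiction for small $c_2$. ∎

The next lemma is a variant of the endpoint inequalities of Markov and Schur (1919).

**Lemma 9.** *Let $j\ge1$ and $\alpha\in[0,\pi]$. Consider polynomials $F$ of degree at most $j$, with the parity of $j$, such that $|F|\le1$ on $[-1,1]$ and $F(1)=\cos\alpha$. The largest possible value of $F'(1)$ is $D_j(\alpha)$.*

*Proof.* The polynomial $F_*(v)=\mathcal T_j(v\cos(\alpha/j))$ is admissible and has $F_*'(1)=D_j(\alpha)$. For $j=1$ it is the only admissible polynomial. For $j\ge2$ and $\alpha=\pi$, we have $F(1)=-1$, so $F'(1)\le0=D_j(\pi)$.

Otherwise take the decreasing nodes $v_0=1$, $v_i=\cos(i\pi/j)/\cos(\alpha/j)$ for $0<i<j$, and $v_j=-1$. Let $\ell_i$ be their Lagrange basis. For $i\ge1$,

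$$\ell_i'(1)=\frac{\prod_{l\ne0,i}(1-v_l)}{\prod_{l\ne i}(v_i-v_l)}$$

has sign $(-1)^i$. By parity, $F$ and $F_*$ agree at both ends, and $F_*(v_i)=(-1)^i$ at the interior nodes. Hence

$$F_*'(1)-F'(1)=\sum_{0<i<j}\ell_i'(1)\big((-1)^i-F(v_i)\big)\ge0.\qquad∎$$

#### Proof of Theorem 2

Clearly $E_1=1$. For $m\ge2$, put $v=1-2p$ and $r(v)=p-p^2h(p)$. As $h$ varies, $r$ ranges over the polynomials of degree at most $m$ with $r(1)=0$ and $r'(1)=-1/2$.

Write $-2r=F+G$, where $F$ has the parity of $m$ and $G$ has the parity of $m-1$. Then $\deg G\le m-1$, and the quantity in (3) is

$$|r(v)|+|r(-v)|=\max\{|F(v)|,|G(v)|\}.$$

The constraints are $F(1)+G(1)=0$ and $F'(1)+G'(1)=1$. By scaling, $1/E_m$ is the maximum of $F'(1)+G'(1)$ over pairs bounded by one with $F(1)=-G(1)$. Write $F(1)=\cos\alpha$ and $G(1)=\cos(\pi-\alpha)$, and apply Lemma 9 to each. This proves the formula.

We have $D_1(\alpha)=\cos\alpha$ and $D_2(\alpha)=2+2\cos\alpha$. For $j\ge2$, $D_j(\pi)=0$, and $D_j(\alpha)$ increases strictly with $j$ when $\alpha<\pi$. So the maximand increases strictly with $m$ at every $\alpha$.

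For $m=2$ the maximand is $2+\cos\alpha$, with maximum $3$. For $m=3$ it is $4\zeta^3+3\zeta+2$, where $\zeta=\cos(\alpha/3)$, with maximum $9$.

Finally, $D_j(\alpha)/j^2\to(\sin\alpha)/\alpha$ uniformly. Therefore

$$\frac1{m^2E_m}\to\max_\alpha\frac{\pi\sin\alpha}{\alpha(\pi-\alpha)}=\frac4\pi,$$

because $\sin\alpha\le4\alpha(\pi-\alpha)/\pi^2$ on $[0,\pi]$, with equality at $\pi/2$. ∎

**Lemma 10.** *For $m\ge1$, let*

$$Q(\lambda)=\frac2{m\lambda}\Big(1-\mathcal T_m\big(1-\tfrac\lambda{2m}\big)\Big),\qquad a_j=Q^{(j)}(0),\qquad R(\lambda)=e^{-\lambda}Q(\lambda).$$

*Then $a_0=1$, $|a_j|\le e^{m/2}$, and $a_j=0$ for $j\ge m$. For all $\lambda\ge0$, $|R(\lambda)|\le1$ and $\lambda|R(\lambda)|\le4/m$.*

*Proof.* The function $Q$ is a polynomial of degree $m-1$ with $Q(0)=1$, and

$$|a_j|=\frac{2\,\mathcal T_m^{(j+1)}(1)}{m(j+1)(2m)^{j+1}}\le\frac{(m/2)^j}{j!}\le e^{m/2}.$$

For $\lambda\le4m$, the two bounds on $R$ follow from $|\mathcal T_m'|\le m^2$ and $|\mathcal T_m|\le1$. For $\lambda>4m$, we have $|\mathcal T_m(1-\lambda/(2m))|\le(\lambda/m)^m\le e^\lambda$. This gives $\lambda|R|\le4/m$, and hence $|R|\le1$. ∎

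#### Proof of Theorem 3

**(a)** Let $m=\lfloor\frac18\log(\varepsilon^2n_e)\rfloor$, which is at least one for large $c_1$. Use a Poisson number of observational records, with mean $n=n_o/20$. This number exceeds $n_o$ with probability at most $1/20$. We add that to the failure probability and argue as if the supply were unlimited.

The data in the cells $(z,x)$ and $(z,x')$ are now independent, with Poisson counts of means $\lambda_1=nwp$ and $\lambda_0=nwq$. In a cell with $N$ records and average outcome $\bar Y$ (zero if $N=0$), compute $(1-a_N)\bar Y$. Call the results $\hat s_1(z)$ and $\hat t_0(z)$, and set

$$\hat\Gamma=\frac1{n_e}\sum_{\text{arm }x'}\hat s_1(Z)\big(T-\hat t_0(Z)\big)+\frac1{n_e}\sum_{\text{arm }x}\hat t_0(Z)\,S.$$

The summands are at most $6e^m$ in absolute value. Given the observational data, $\hat\Gamma$ therefore has variance at most $72e^{2m}/n_e$. By (4), its conditional mean is $\Gamma+\sum_zw\psi_z$, where

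$$\psi_z=\Delta_1(t-t_0)+\Delta_0(s-s_1)-\Delta_1\Delta_0,\qquad\Delta_1=\hat s_1-s_1,\quad\Delta_0=\hat t_0-t_0.$$

Note that $|t-t_0|\le2p$ and $|s-s_1|\le2q$. These inequalities replace an overlap assumption.

*Bias.* For $N$ Poisson with mean $\lambda$, $\mathbb Ea_N=R(\lambda)$. Hence $|\mathbb E\Delta_i|\le R_i:=|R(\lambda_i)|\le1$. By independence, $|\mathbb E[\Delta_1\Delta_0]|\le R_1R_0\le pR_1+qR_0$. Lemma 10 gives

$$|\mathbb E\hat\Gamma-\Gamma|\le3\sum_zw(pR_1+qR_0)\le\frac{24k}{nm}=O(\varepsilon/c_1).$$

*Variance.* Given $N$, the mean squared error of $\bar Y$ is at most $2/(N+1)$, and $a_N^2\le me^m/(N+1)$. Also $\mathbb E[1/(N+1)]\le\min(1,1/\lambda)$. Thus

$$\mathbb E\Delta_i^2\le K\min(1,1/\lambda_i),\qquad K=4+2me^m\le2e^{2m}.$$

One of $\lambda_1,\lambda_0$ is at least $nw/2$. So, for $w>0$,

$$\mathbb E\psi_z^2\le\frac{3(4pK+4qK+2K^2)}{nw}\le\frac{18K^2}{nw}.$$

The $\psi_z$ are independent, so $\sum_zw\psi_z$ has variance at most $18K^2/n$. Since $n_e\le n_o$,

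$$\operatorname{Var}\hat\Gamma=O(e^{4m}/n_e)=O(\varepsilon^2/\sqrt{c_1}).$$

The arm averages have variance at most $\varepsilon^2/c_1$. Chebyshev's inequality applied to (5) proves (a).

**(b)** Put $d=\lceil\log n_e\rceil$, $a=d^{-2}$, and $\eta=8\varepsilon\le1$. Then $2\le d\le2\log n_e$. The hypotheses give $k\ge n_e^{2/3}(\log n_e)/c_2$, so $k/d^2\ge1/(4c_2)$.

*The prior.* By the growth bound for Chebyshev polynomials, a polynomial of degree at most $d-1$ that equals one at zero has uniform norm on $[a,1]$ at least

$$\frac1{\mathcal T_{d-1}\big(\frac{1+a}{1-a}\big)}=\frac1{\cosh\big((d-1)\log\frac{d+1}{d-1}\big)}\ge\frac1{\cosh2}>\frac14.$$

Lemma 7 gives a law of $(p,\xi_1)$ on $[a,1]\times\{\pm1\}$ with $\mathbb E\xi_1=\rho>1/4$ and $\mathbb E[\xi_1p^j]=0$ for $1\le j<d$. Multiply this law by $a/p\le1$, put the remaining mass at $p=0$, and let $\xi_0$ be an independent fair sign. The resulting law $\nu$ satisfies (6), $\mathbb E_\nu p=a$, and $\mathbb E_\nu[\xi_1p]=\rho a$.

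*The models.* Build $M_\omega$ from $\nu$ on $k'=k-1\ge k/2$ strata. Define $M'_\omega$ as follows. With probability $\eta$, draw an individual from $M_\omega$ conditioned on $X=x$. Otherwise take a never-taker with $X=x$ in stratum $k$. If the conditioning event is null, define $M'_\omega$ arbitrarily.

The averages over strata of $p/a$, $pu_1/a$, $p\xi_1u_1/a$, and $p\xi_1/a$ have means $1,0,0,\rho$. Their variances are at most $d^2/k'\le8c_2$. Put $\tau=(1-\eta)\theta+\eta b_0$. For small $c_2$, equation (1) and Chebyshev's inequality show that, with probability at least $0.99$,

$$P_{M_\omega}(x)\ge\frac a2\qquad\text{and}\qquad-\frac{4\omega}{\sigma}\big(f(M'_\omega)-\tau\big)>\frac\eta8=\varepsilon.$$

On this event, Lemma 6 gives $I=\{f\}$ in $M'_\omega$.

*The reduction.* A sample of size $n\in\{n_e,n_o\}$ from $M'_\omega$ can be generated by rejection from records of $M_\omega$ that report $X$. On the event above, this uses at most $2\eta nd^2$ records in expectation. By Markov's inequality,

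$$n'=\lceil200\eta nd^2\rceil\le201\eta nd^2$$

records suffice, except with probability $0.01$ for each of the three samples. An adequate rule would therefore recover $\omega$ from samples of $M_\omega$ of sizes $n_e'\le n_o'$, with probability at least $0.99(2/3-0.03)>0.63$. The total variation distance would exceed $0.26$.

On the other hand, $n_e'\le201d^2e^d$, and the bound on $n_o$ gives $n_o'/(k'd)\le6432\,c_2$. By Lemma 8 and $d!\ge(d/e)^d$, the distance is at most

$$402\,d^2\,\big(3e^2\cdot6432\,c_2\big)^d.$$

For small $c_2$ this is below $0.26$ for every $d$, a contradiction. ∎

#### Proof of Proposition 4

In every stratum let $p=1/2$, and let those who choose $x'$ be never-takers. Let $P(y_x|z,x)=3/4$ and $P(y_{x'}|z,x)=(3+v_z)/4$, with $v_z\in[-1,1]$. Only arm $x'$ depends on the $v_z$. By the proof of Lemma 6, the bounds in stratum $z$ are $(|v_z|-v_z)/16$ and $(1-v_z)/8$. The midpoint of $I$ is thus an affine function of the average of $v_z$, plus $\sigma/32$ times the average of $|v_z|$.

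Bernstein (1914) proved that the uniform distance on $[-1,1]$ from $|v|$ to polynomials of degree at most $d$ is at least $c_0/d$, for all $d\ge1$ and an absolute $c_0>0$. Put $c_3=16/c_0$ and $d=\lfloor1/(c_3\varepsilon)\rfloor$. Doubling the positive and negative parts of the measure in Lemma 7 gives two probability laws. Their first $d$ moments agree, and their means of $|v|$ differ by at least $2c_0/d$.

Draw the $v_z$ independently from one of these laws. The two expected midpoints differ by at least $|\sigma|\varepsilon$. Take $\tau$ halfway between them. For large $k$, an adequate rule identifies the law with probability at least $0.66$.

Given the stratum labels, the data have the same law unless some stratum contains $d+1$ subjects of arm $x'$. Hence $n_e^{d+1}k^{-d}\ge0.32$, and so $n_e\ge\frac12k^{1-1/(d+1)}\ge\frac12k^{1-c_3\varepsilon}$. ∎

#### Proof of Proposition 5

The response variables are $X$, $Z_x$, $Z_{x'}$, and either all $Y_{x,z},Y_{x',z}$ (partial mediator) or all $Y_z$ (pure mediator). Without hidden confounders, the observable distributions depend only on their individual marginals. Making them mutually independent therefore gives a compatible model, whose benefit lies in $I$.

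For a partial mediator, $Y_x$ and $Y_{x'}$ are independent in this model. For a pure mediator, they are equal when $Z_x=Z_{x'}$. For $z\ne z'$, the event $(z_x,y_x,z'_{x'},y'_{x'})$ has probability $P(z_x,y_x)P(z'_{x'},y'_{x'})$. Equation (1) gives both stated values.

Now pair the subjects of the two arms. The coefficient of $\sigma$ is the probability that a pair has outcomes $(y,y')$ and, in the pure case, different mediator values. This probability and $W$ have unbiased estimators of variance $O(1/n_e)$. Chebyshev's inequality completes the proof. ∎

### A.2 Calculation in the Examples

**Company selection.** We use the rounded experimental rates of Li and Pearl (2022). For younger and older customers, the bracket in (2) is

$$\tfrac{90}{152}(0.950)+0.446\cdot\tfrac{41}{50}-\tfrac{90}{152}\cdot\tfrac{41}{50}\approx0.44269,$$

$$\tfrac{157}{159}(0.281)+0.996\cdot\tfrac{100}{339}-\tfrac{157}{159}\cdot\tfrac{100}{339}\approx0.28000.$$

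The weights are $0.28857$ and $0.71143$, so $f^*\approx-6.6498+20(0.32695)\approx-0.111$.

For $m=4$, the maximum in Theorem 2 is approximately $16.45$, attained near $\alpha=0.52$. Thus $5E_4\approx0.30$.

The two companies are the models $M_{\pm1}$ for the law $\nu$ that gives mass $2/3$ to $(\frac12,1,1)$ and mass $1/6$ to each of $(1,-1,-1)$ and $(0,-1,-1)$. Here

$$\mathbb E_\nu[\xi_1p^2]=\mathbb E_\nu[\xi_0q^2]=\tfrac23\cdot\tfrac14-\tfrac16=0,\qquad\mathbb E_\nu[\xi_1p+\xi_0q]=\tfrac13=E_2.$$

**Effective patients of a drug.** Here $W=-1$ and $\sigma=2$. Proposition 5 gives

$$-1+2\cdot\tfrac{392}{588}\cdot\tfrac{325}{487}\approx-0.110.$$
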